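\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath,hyperref,enumerate}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\trans}{^\top}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Projections or Common Neighbors:\\ A Low-Degree Dichotomy for Dense Homogeneous Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planted partition can be recovered by projecting onto the top eigenvectors of the adjacency matrix, or by counting common neighbors. With constant edge probabilities, both methods stop working at clusters of size about $\sqrt n$. We show that the same two methods mark the limit of low-degree recovery in \emph{every} dense block model whose symmetry group is transitive on the clusters. Here dense means that edge probabilities are bounded away from $0$ and $1$. The connectivity matrix is otherwise arbitrary, and there may be up to $n$ clusters.

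Let $\theta$ and $\gamma$ be the signal-to-noise ratios of the two methods. If $\theta\ge1+\epsilon$ or $\gamma\ge\log^4n$, one of the methods achieves constant correlation with a function of the hidden labels of two vertices. If $\theta\le1-\epsilon$ and $\gamma\le n^{-\epsilon}$, every polynomial of degree at most $c(\log n/\log\log n)^2$ has correlation $O(n^{-1/4})$ with every such function. If the symmetry group is primitive of rank $n^{o(1)}$ and there are at most $n/\log^2n$ clusters, then $\max\{\theta,\gamma\}\ge n^{\epsilon}$ gives exact recovery in polynomial time. The main tool is a new inequality that bounds the signed density of any $2$-edge-connected graph by three norms of the connectivity matrix.
\end{abstract}

\section{Introduction and previous work}\label{sec:intro}

In the planted partition model, $n$ vertices are divided into $k$ hidden clusters, and the probability of an edge depends only on whether its ends share a cluster. Suppose the two probabilities are constants. Counting common neighbors then recovers clusters of size $\Omega(\sqrt{n\log n})$~\cite{CX}. Cole, Friedland and Reyzin~\cite{CFR} showed that the projector onto the top $k$ eigenvectors recovers clusters of size $\Omega(\sqrt n)$, and they pointed to $\sqrt n$ as the presumed barrier for all efficient algorithms.

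There is now good evidence for this barrier in the form of lower bounds for low-degree polynomials~\cite{HS,SW22}, a class of estimators that includes subgraph counts and the power method. Such bounds were proved for planted partitions in~\cite{KVWX,LG}. The sharp threshold predicted in~\cite{DKMZ}, known as the Kesten--Stigum bound, was established for low-degree recovery by Sohn and Wein~\cite{SW25} for block models with a fixed number of clusters. Chin, Mossel, Sohn and Wein~\cite{CMSW} extended it to planted partitions with $k\le n^{1/2-\epsilon}$, and showed that it can be beaten in sparser graphs when $k\gg\sqrt n$. That range was studied further in~\cite{CGV}.

When $k$ grows, these lower bounds rely on explicit moment computations for one connectivity matrix. Spectral algorithms, in contrast, apply to general connectivity matrices~\cite{McSherry,Vu}. A matrix with polynomially many rows and entries on both sides of the mean might contain structure that is invisible to eigenvectors but visible to some elaborate subgraph count. So it is natural to ask whether the simple algorithms are best possible in general, or only for planted partitions.

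We answer this for dense models that are \emph{homogeneous}, meaning that a symmetry of the connectivity matrix carries any cluster to any other. Balanced hierarchical partitions, several superimposed partitions, rings of clusters and all models built on Cayley graphs are homogeneous. Let $\lambda$ be the operator norm of the centered and normalized connectivity matrix and let $\sigma$ be the norm of a row (see Section~\ref{sec:model}). Put
\[\theta:=n\lambda^2,\qquad\gamma:=n\sigma^4.\]

\begin{thm}[Informal]
Consider a homogeneous block model with at most $n$ clusters and edge probabilities bounded away from $0$ and $1$. If $\theta\ge1+\epsilon$ or $\gamma\ge\log^4n$, then a spectral projector or a count of common neighbors has constant correlation with some function of the labels of two vertices. If $\theta\le1-\epsilon$ and $\gamma\le n^{-\epsilon}$, then all polynomials of degree at most $c(\log n/\log\log n)^2$ have vanishing correlation with all such functions.
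\end{thm}

Thus the Kesten--Stigum bound $\theta=1$ is the exact low-degree barrier whenever common neighbors fail by a polynomial factor. The number of clusters plays no role beyond its effect on $\theta$ and $\gamma$. It follows that the $\sqrt n$ barrier is the same for every vertex-transitive pattern of two constant edge probabilities (Corollary~\ref{cor:sqrt}). For primitive symmetry groups of small rank we also locate the threshold for exact recovery, up to factors $n^{\epsilon}$ and in the same low-degree sense (Theorem~\ref{thm:exact}). Appendix~\ref{app} compares these results with earlier ones.

The main contribution is the lower bound. Following Schramm and Wein~\cite{SW22}, we reduce it to bounding signed subgraph densities. There is no formula for these in a general model, and taking absolute values loses the cancellation that makes $\lambda$ small. We prove that the density of any $2$-edge-connected graph is controlled by $\lambda$, $\sigma$ and the largest entry (Theorem~\ref{thm:ineq}). The closest inequality we know is that of Mingo and Speicher~\cite{MS}, which uses the operator norm alone and pays a factor $k$ for each independent cycle. Our proof contracts the dense parts of the graph using pairs of spanning trees. It then removes vertices of degree three, as in the Henneberg construction of rigidity theory~\cite{Laman}, using Grothendieck's inequality.

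The search for a short list of universally optimal statistics was begun, for \emph{testing} against $G(n,1/2)$, by Yu, Zadik and Zhang~\cite{YZZ} and by Bangachev and Bresler~\cite{BB}. The latter identify negative entries as a main obstacle and treat diagonal models, nonnegative models, models with two clusters, and models whose clusters all have linear size. A threshold that switches between a spectral method and pairwise comparisons also occurs for Gaussian mixtures~\cite{EGV}.

Our results have three limitations. The lower bound concerns polynomials, so it is evidence of hardness for general algorithms and not a proof of it. We do not treat sparse graphs or edge probabilities equal to $1$. Finally, we leave open the window $n^{-\epsilon}<\gamma<\log^4n$ when $\theta<1$, apart from the refinement in Theorem~\ref{thm:lower}, as well as the case $\theta\to1$.

\subsection{Outline}

Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} gives the algorithms and states the results. Section~\ref{sec:eigs} locates the outlying eigenvalues of the adjacency matrix, and Section~\ref{sec:correct} uses this to analyze the algorithms. Section~\ref{sec:ineq} proves the inequality for signed densities, and Section~\ref{sec:lower} derives the lower bound. The last two sections do not depend on Sections~\ref{sec:eigs} and~\ref{sec:correct}.

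\section{The homogeneous block model}\label{sec:model}

\begin{defn}[Dense homogeneous block model]
Fix $\delta>0$. Let $\Omega$ be a set of $k$ labels and let $M:\Omega\times\Omega\to[\delta,1-\delta]$ be symmetric and nonconstant. Let $\Gamma$ be the group of permutations $g$ of $\Omega$ with $M(gx,gy)=M(x,y)$ for all $x,y$, and assume that $\Gamma$ is transitive on $\Omega$. Each vertex $u\in[n]$ receives an independent uniform label $\tau_u\in\Omega$. Given the labels, each edge $uw$ is present independently with probability $M(\tau_u,\tau_w)$. The \emph{clusters} are the sets of vertices with equal labels.
\end{defn}

Both $k$ and $M$ may depend on $n$, and algorithms are given $M$. We use the following quantities.
\begin{itemize}
\item $q$ -- the average entry of $M$. By homogeneity it is also the average of each row.
\item $W:=(M-q)/\sqrt{q(1-q)}$ -- the normalized connectivity matrix. Its rows have mean zero.
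\item $\lambda$ -- the operator norm of $W$. Complementing the graph negates $W$, so we assume that $\lambda$ is an eigenvalue of $W$.
\item $\sigma^2:=\E_yW(x,y)^2$, which does not depend on $x$. It equals the sum of the squared eigenvalues of $W$, so $\lambda\le\sigma$.
\item $\omega:=\max_{x,y}|W(x,y)|$, and $\theta:=n\lambda^2$, $\gamma:=n\sigma^4$.
\item $\hat A$ -- the adjacency matrix of the random graph.
\item $Y$ -- the matrix with zero diagonal and $Y_{uw}:=(\hat A_{uw}-q)/\sqrt{q(1-q)}$ for $u\ne w$.
\end{itemize}

A \emph{target} is a nonzero function $f:\Omega\times\Omega\to\R$ with mean zero, for example $\1[x=y]-1/k$. The correlation of an estimator $F$, computed from the graph, with a target $f$ is
\[\corr(F,f):=\frac{\E[F\cdot f(\tau_1,\tau_2)]}{\sqrt{\E[F^2]\,\E[f(\tau_1,\tau_2)^2]}}.\]

\begin{prob}[Recovery]
\emph{Weak recovery} asks for an estimator whose correlation with some target is bounded away from zero. \emph{Exact recovery} asks for the partition into clusters, with probability $1-o(1)$.
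\end{prob}

\subsection{Kernel and matrix notation}

\begin{itemize}
\item A \emph{kernel} is a function $K:\Omega\times\Omega\to\R$. It acts on $L^2(\Omega)$, with the uniform probability measure, by $(K\phi)(x)=\E_yK(x,y)\phi(y)$. Powers, eigenvalues and row norms of kernels refer to this measure. For example, $W^2(x,y)=\E_zW(x,z)W(z,y)$.
\item $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ -- the operator norm (Euclidean norm for vectors), the Frobenius norm, and the largest absolute entry.
\item $\lambda_j(X)$ -- the $j$th largest eigenvalue of a symmetric matrix $X$.
\item $P_r(X)$ -- the projector onto the eigenvectors of the $r$ largest eigenvalues of $X$. A tie is broken by choosing a uniformly random subspace of the tied eigenspace.
\item $C,c$ and implied constants are positive and depend only on $\delta$ and $\epsilon$. We assume that $n$ is large in terms of these. ``A.s.'' means with probability $1-o(1)$.
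\end{itemize}

\section{The algorithms and the main results}\label{sec:alg}

\begin{thm}\label{thm:main}
Fix $\delta,\epsilon>0$, and consider a dense homogeneous block model with $k\le n$.
\begin{enumerate}[(a)]
\item If $\gamma\ge\log^4n$, then Algorithm~\ref{alg:weak} has correlation $1-o(1)$ with some target.
\item If $\theta\ge1+\epsilon$, then Algorithm~\ref{alg:weak} has correlation at least $1-1/\theta-o(1)$ with some target.
\item If $\theta\le1-\epsilon$ and $\gamma\le n^{-\epsilon}$, then
\[\corr(F,f)\le C\sigma\le Cn^{-1/4}\]
for every target $f$ and every polynomial $F$ in the entries of $\hat A$ of degree at most $c(\log n/\log\log n)^2$. If also $\omega\le n^{-\epsilon}$, the same holds up to degree $n^c$.
\end{enumerate}
\end{thm}

The bound $C\sigma$ is optimal up to the constant, because the single entry $Y_{12}$ has correlation $\sigma$ with the target $W$.

Define the normalized count of common neighbors
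\[T_{uw}:=\frac1{n-2}\sum_{z\ne u,w}Y_{uz}Y_{wz}.\]

\begin{algorithm}[H]
\caption{Weak recovery}\label{alg:weak}
\begin{enumerate}
\item If $\gamma\ge\log^4n$, output $\1[T_{12}\ge t]-\Pr[W^2(\tau_1,\tau_2)\ge t]$, where $t$ is computed from $M$ as in Section~\ref{sec:common}.
\item Otherwise, if $\theta\ge1+\epsilon$, output the $(1,2)$ entry of $P_r(Y)$, where $r$ is computed from $M$ as in Proposition~\ref{prop:proj}.
\end{enumerate}
\end{algorithm}

In general weak recovery reveals only part of the structure, such as the top level of a hierarchy. This cannot happen when there are no intermediate levels and few kinds of pairs. Recall that $\Gamma$ is \emph{primitive} if it preserves no partition of $\Omega$ other than the two trivial ones. Its \emph{rank} is its number of orbits on $\Omega\times\Omega$. The planted partition model is primitive of rank $2$.

\begin{thm}\label{thm:exact}
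Consider a dense homogeneous block model with $k\le n/\log^2n$ in which $\Gamma$ is primitive of rank $R\le n^{1/500}$. There is $C_0=C_0(\delta)$ such that Algorithm~\ref{alg:exact} achieves exact recovery if
\[\gamma\ge C_0R^4\log n\qquad\text{or}\qquad\theta\ge C_0R^2\log n.\]
\end{thm}

\begin{algorithm}[H]
\caption{Exact recovery}\label{alg:exact}
For each pair of vertices $u,w$:
\begin{enumerate}
\item If $\gamma\ge C_0R^4\log n$, put $u,w$ together if and only if $T_{uw}\ge\sigma^2(1-\frac1{2R^2})$.
\item Otherwise, choose $h:=\lceil24\log n\rceil$ disjoint sets of $m-2:=\lfloor(n-2)/h\rfloor$ other vertices. For each set $S$, let $\Pi$ be $P_r$ of the submatrix of $Y$ on $S\cup\{u,w\}$, with $r$ from Proposition~\ref{prop:proj} for $m$ vertices. The set votes yes if columns $u$ and $w$ of $\Pi$ are at distance less than $\sqrt{r/m}/(2R)$. Put $u,w$ together if and only if most sets vote yes.
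\end{enumerate}
\end{algorithm}

For the models of Theorem~\ref{thm:exact} with $R=n^{o(1)}$, the two theorems give an all-or-nothing law. If $\max\{\theta,\gamma\}\ge n^\epsilon$, the whole partition can be found in polynomial time. If $\max\{\theta,\gamma\}\le n^{-\epsilon}$, low-degree polynomials fail even at weak recovery.

\subsection{Examples}

\begin{cor}[The $\sqrt n$ barrier for every pattern]\label{cor:sqrt}
Fix distinct $p,p'\in(0,1)$. Let $H$ be a vertex-transitive graph, loops allowed, on $k\le n$ vertices, in which each vertex has $d$ neighbors, $1\le d\le k/2$. Let $M$ equal $p$ on the edges of $H$ and $p'$ elsewhere, and put $s:=nd/k$. If $s\ge\sqrt n\log^3n$, the conclusion of Theorem~\ref{thm:main}(a) holds. If $s\le n^{1/2-\epsilon}$, the first conclusion of Theorem~\ref{thm:main}(c) holds.
\end{cor}

\begin{proof}
Here $W$ is $\1_H-d/k$ times a factor of constant order. Hence $\sigma^2=\Theta(d/k)$ and $\lambda=O(d/k)$, so $\gamma=\Theta(s^2/n)$ and $\theta=O(s^2/n)$.
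\end{proof}

The planted partition model is the case where $H$ consists of loops, and then $s$ is the expected cluster size. In that model $\theta$ and $\gamma$ both have order $s^2/n$, which is why the two classical algorithms stop at nearly the same place.

In other models each algorithm has its own range. Let $k\equiv1\pmod4$ be a prime with $k\le n/\log^2n$, let $\chi$ be the quadratic character modulo $k$, and let $M(x,y)=(1+a\chi(x-y))/2$ with $0<a\le1/2$. This model is primitive of rank $3$, with $\theta=na^2/k$ and $\gamma=\Theta(na^4)$. The all-or-nothing transition is therefore at $a^2=\min\{k/n,n^{-1/2}\}$, up to factors $n^{\epsilon}$.

Homogeneity cannot simply be dropped. For $\Omega=\{\pm1\}$ and $M(x,y)=\frac12+\frac{x+y}{4\sqrt n}$ we have $\theta=1/4$ and $\gamma=O(1/n)$. Yet the correlation of $\sum_wY_{1w}$ with $\tau_1$ tends to $1/\sqrt5$.

\subsection{Running time}

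The parameters $t$ and $r$ are read from the entries of $W^2$ and the eigenvalues of $W$. After that, Algorithm~\ref{alg:weak} handles all pairs with one matrix product or one eigendecomposition. Algorithm~\ref{alg:exact} uses $O(n^2\log n)$ eigendecompositions. We have not tried to optimize this.

\section{Eigenvalues of the adjacency matrix}\label{sec:eigs}

Throughout this section we assume $k\le n$ and $\gamma\le n^{1/10}$. The formula for the outlying eigenvalues is classical for perturbations of bounded rank~\cite{BN}, and growing rank is treated in~\cite{Huang}. We prove the quantitative form that we need.

Generate the graph from independent uniform variables $U_{uw}\in[0,1]$, $u\le w$, by setting $\hat A_{uw}=\1[U_{uw}\le M(\tau_u,\tau_w)]$ for $u<w$. Let $N$ be the symmetric matrix with
\[N_{uw}:=\frac{\1[U_{uw}\le q]-q}{\sqrt{nq(1-q)}}\qquad(u\le w).\]
This is a Wigner matrix, and it is independent of the labels. We use the matrix Chernoff and Bernstein inequalities~\cite{Tropp}, together with the following standard facts.
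\begin{enumerate}[(F1)]
\item A convex $O(1)$-Lipschitz function of $N$, in Frobenius norm, deviates from its mean by more than $t$ with probability at most $Ce^{-cnt^2}$~\cite{Talagrand}.
\item For fixed $c_1>0$, $\Pr[\|N\|>2+c_1]\le e^{-\Omega(n)}$. This follows from~\cite{FK} and (F1).
\item The expected distribution function of the eigenvalues of $N$ is uniformly within $O(n^{-1/4})$ of that of the semicircle law~\cite{Bai}.
\item If $X$ has full column rank, $B$ is symmetric and $\lambda_j(B)>0$, then $\lambda_j(XBX\trans)/\lambda_j(B)$ lies between the extreme eigenvalues of $X\trans X$ (Ostrowski's theorem~\cite{HJ}).
\end{enumerate}

Let $\phi_1,\ldots,\phi_k$ be orthonormal eigenfunctions of $\sqrt nW$, with eigenvalues $\sqrt\theta=\beta_1\ge\cdots\ge\beta_k$. Let $\mathcal I:=\{i:|\beta_i|\ge n^{-1/40}\}$ and $\rho:=|\mathcal I|$. Since $\sum_i\beta_i^2=\sqrt{\gamma n}\le n^{0.55}$, we have $\rho\le n^{0.6}$. Define
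\[V:=\big(\phi_i(\tau_u)/\sqrt n\big)_{u\in[n],\,i\in\mathcal I},\qquad B:=\diag(\beta_i)_{i\in\mathcal I}.\]
Eigenspaces of $W$ are $\Gamma$-invariant. So, for any index set $\mathcal J$ that corresponds to a union of eigenspaces, the kernel $\sum_{i\in\mathcal J}\phi_i(x)\phi_i(y)$ is $\Gamma$-invariant, and
\begin{equation}\label{eq:flat}
\sum_{i\in\mathcal J}\phi_i(x)^2=|\mathcal J|\quad\text{for every }x.
\end{equation}

\begin{lemma}\label{lem:decomp}
Let $\tilde V$ be $V$ with the extra column $\1/\sqrt n$. Then a.s.
\begin{equation}\label{eq:gram}
\|\tilde V\trans\tilde V-I\|\le n^{-1/6}
\end{equation}
and $\|Y/\sqrt n-N-VBV\trans\|\le n^{-1/50}$.
\end{lemma}

\begin{proof}
The $\phi_i$ with $i\in\mathcal I$ are orthogonal to the constants. So $\tilde V\trans\tilde V$ has mean $I$, and by~\eqref{eq:flat} it is a sum of $n$ independent positive semidefinite matrices of norm $(\rho+1)/n$. The matrix Chernoff inequality gives~\eqref{eq:gram}.

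Let $X:=(W(\tau_u,\tau_w))_{u,w}$. Then $X/\sqrt n-VBV\trans$ has entries $K(\tau_u,\tau_w)/n$, where $K$ is a kernel with $\|K\|\le n^{-1/40}$. As $k\le n$, a.s.\ every cluster has at most $(n/k)\log n$ vertices. In that case this matrix has norm at most $n^{-1/40}\log n$.

Given the labels, the entries of $Y-X-\sqrt nN$ above the diagonal are independent, centered and bounded, with variance $O(|X_{uw}|)$. The diagonal is bounded. By Hoeffding's inequality, a.s.\ every row satisfies $\sum_w|X_{uw}|\le n\sigma+C\sqrt{n\log n}\le n^{0.8}$. The matrix Bernstein inequality now gives $\|Y-X-\sqrt nN\|=O(n^{0.4}\sqrt{\log n})$ a.s. Dividing by $\sqrt n$ and adding the two errors proves the lemma.
\end{proof}

Put $\zeta(b):=b+1/b$.

\begin{lemma}\label{lem:resolvent}
Fix labels satisfying~\eqref{eq:gram}, and let $b\ge1+c$. With probability at least $1-e^{-\sqrt n}$, the matrix $G:=(\zeta(b)I-N)^{-1}$ is positive definite and $\|V\trans GV-I/b\|=O(n^{-1/6})$.
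\end{lemma}

\begin{proof}
Choose a constant $c_1>0$ with $\zeta(1+c)\ge2+2c_1$. Let $\mathcal K$ be the convex set of symmetric matrices of norm at most $2+c_1$. For $N\in\mathcal K$ we have $0\prec G\preceq I/c_1$.

By permutation invariance, $\E[G\cdot\1[N\in\mathcal K]]=a_0I+a_1\1\1\trans/n$ with $a_0,a_1=O(1)$. Take the normalized trace, and apply (F2) and (F3) to the bounded monotone function $x\mapsto1/\max\{\zeta(b)-x,c_1\}$. Its integral against the semicircle law is $1/b$, so $a_0=1/b+O(n^{-1/4})$. By~\eqref{eq:gram}, every unit vector $y\in\R^\rho$ then satisfies
\[\E\big[y\trans V\trans GVy\cdot\1[N\in\mathcal K]\big]=1/b+O(n^{-1/6}).\]
On $\mathcal K$, the function $N\mapsto y\trans V\trans GVy$ is convex and $O(1)$-Lipschitz. It extends to all symmetric matrices with the same two properties, and by (F2) the mean of the extension is also $1/b+O(n^{-1/6})$. By (F1), the extension deviates by more than $n^{-1/6}$ with probability at most $Ce^{-cn^{2/3}}$. A union bound over a $\frac14$-net of the unit sphere, of size at most $9^\rho$, finishes the proof.
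\end{proof}

\begin{lemma}\label{lem:outliers}
Fix labels satisfying~\eqref{eq:gram} and a diagonal $\rho\times\rho$ matrix $B'$ with eigenvalues $b_1\ge b_2\ge\cdots$. Then a.s., for all $j$ with $b_j\ge1+2c$,
\[\lambda_j(N+VB'V\trans)=\zeta(b_j)+O(n^{-1/50}b_j).\]
\end{lemma}

\begin{proof}
If $b_j\ge n^{1/50}$, this follows from (F4), Weyl's inequality and $\|N\|\le3$. Otherwise apply Lemma~\ref{lem:resolvent} at the two points $b=b_j(1\pm n^{-1/50})$, with a union bound over $j$. By Sylvester's law of inertia,
\[\lambda_j(N+VB'V\trans)>\zeta(b)\iff\lambda_j(G^{1/2}VB'V\trans G^{1/2})>1.\]
By (F4), the eigenvalue on the right is $b_j/b+O(n^{1/50-1/6})$. This is greater than $1$ at the smaller value of $b$ and less than $1$ at the larger. The claim follows because $\zeta$ is $1$-Lipschitz on $[1,\infty)$.
\end{proof}

\section{Proof of the algorithms' correctness}\label{sec:correct}

\subsection{Common neighbors}\label{sec:common}

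Given $\tau_1$ and $\tau_2$, the summands of $T_{12}$ are independent and bounded, with mean $W^2(\tau_1,\tau_2)$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\big[|T_{12}-W^2(\tau_1,\tau_2)|>\eta\big]\le n^{-4},\qquad\eta:=C\sqrt{(\log n)/n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $p(t):=\Pr[W^2(\tau_1,\tau_2)\ge t]$. Since $W^2(x,x)=\sigma^2$, we have $p(\sigma^2)\ge1/n$. The variable $\sigma^2+W^2(\tau_1,\tau_2)$ is nonnegative with mean $\sigma^2$, so $p(\sigma^2/2)\le2/3$.

The interval $[\sigma^2/2,\sigma^2]$ contains $\lfloor\sigma^2/(4\eta)\rfloor\ge c\log^{3/2}n$ consecutive intervals of length $2\eta$. The midpoint $t$ of one of them therefore satisfies
\[p(t-\eta)\le n^{1/(c\log^{3/2}n)}\,p(t+\eta)=(1+o(1))\,p(t+\eta).\]
Use this $t$ in Algorithm~\ref{alg:weak}, and let $f(x,y):=\1[W^2(x,y)\ge t]-p(t)$. Then $\E f^2\ge p(t)/3$. By~\eqref{eq:hoeff}, the output $F$ satisfies
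\[\E(F-f(\tau_1,\tau_2))^2\le p(t-\eta)-p(t+\eta)+n^{-4}=o(p(t)).\]
Hence $\corr(F,f)=1-o(1)$.
\end{proof}

\subsection{The projector}

The spectrum of $W$ need not have a gap. Instead of comparing projectors across a gap, we lower the top eigenvalues of the signal slightly and observe how the eigenvalues of $Y$ respond.

\begin{prop}\label{prop:proj}
Assume $k\le n$, $\gamma\le n^{1/10}$ and $\theta\ge1+\epsilon$, and put $\xi:=n^{-1/200}$. There are integers $1\le r\le r'\le\min\{(1+\xi)r,\rho\}$, computable from $M$ and $n$, such that $f(x,y):=\sum_{i\le r'}\phi_i(x)\phi_i(y)$ is $\Gamma$-invariant and the matrix $Q:=(f(\tau_u,\tau_w)/n)_{u,w}$ satisfies a.s.
\[\tr(P_r(Y)Q)\ge r\,(1-1/\theta-O(\xi)).\]
\end{prop}

\begin{proof}
Let $j_0:=\lceil(2\log n)/\xi\rceil$ and $\Delta:=\xi\beta_1/j_0$. For $0\le j\le j_0$, let $r_j$ be the number of $i$ with $\beta_i\ge\beta_1-j\Delta$. We have $r_0\ge1$ and $r_{j_0}\le\rho<(1+\xi)^{j_0}$. So $r_{j+1}\le(1+\xi)r_j$ for some $j$. Take $r:=r_j$ and $r':=r_{j+1}$.

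Let $B'$ be $B$ with its $r'$ largest entries reduced by $\Delta$. Then $VB'V\trans=VBV\trans-\Delta Q$. The $r$ largest entries of $B'$ are $\beta_i-\Delta$ for $i\le r$, and they are at least $(1-\xi)\sqrt\theta$.

Write $\Pi:=P_r(Y)$ and $\bar Y:=Y/\sqrt n$. For any symmetric $X$, $\tr(\Pi X)$ is at most the sum of the $r$ largest eigenvalues of $X$, with equality for $X=\bar Y$. By Lemmas~\ref{lem:decomp} and~\ref{lem:outliers}, a.s.
\begin{align*}
\Delta\tr(\Pi Q)&\ge\sum_{i\le r}\big(\lambda_i(\bar Y)-\lambda_i(\bar Y-\Delta Q)\big)
=\sum_{i\le r}\big(\zeta(\beta_i)-\zeta(\beta_i-\Delta)\big)+O(rn^{-1/50}\beta_1)\\
&\ge r\Delta\Big(1-\frac1{(1-\xi)^2\theta}\Big)-O(rn^{-1/50}\beta_1).
\end{align*}
Finally, $n^{-1/50}\beta_1/\Delta=O(n^{-1/100}\log n)=O(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By part (a) we may assume $\gamma<\log^4n$. Take $f$, $Q$ and $\Pi=P_r(Y)$ as above. The function $f$ is a target with $\E f^2=r'$, and $f(x,x)=r'$ by~\eqref{eq:flat}. Since the vertices are exchangeable,
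\[\E[\Pi_{12}f(\tau_1,\tau_2)]=\frac{n\E\tr(\Pi Q)-rr'}{n(n-1)},\qquad\E[\Pi_{12}^2]\le\frac r{n(n-1)}.\]
Both $\Pi$ and $Q$ are positive semidefinite, so $\tr(\Pi Q)\ge0$ always. Hence $\E\tr(\Pi Q)\ge r(1-1/\theta-o(1))$. As $r'=(1+o(1))r=o(n)$, the correlation is at least $1-1/\theta-o(1)$.
\end{proof}

\subsection{Exact recovery}

\begin{lemma}\label{lem:sep}
Let $\Gamma$ be primitive of rank $R$. Let $\psi(x)$, $x\in\Omega$, be vectors of norm $\ell$ with mean zero and $\Gamma$-invariant inner products. Then $\|\psi(x)-\psi(y)\|\ge\sqrt2\,\ell/R$ for all $x\ne y$.
\end{lemma}

\begin{proof}
The graph on $\Omega$ with edges $\{gx,gy\}$, $g\in\Gamma$, is connected, because its components form an invariant partition. Distance in this graph is constant on each orbit of pairs, so its diameter is less than $R$. Under $\psi$, all its edges have length $\|\psi(x)-\psi(y)\|$. The mean squared distance between two of the vectors is $2\ell^2$, so some pair is at distance at least $\sqrt2\,\ell$. Apply the triangle inequality to this pair.
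\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Lemma~\ref{lem:sep}, applied to the rows of $W$, gives $W^2(x,y)\le\sigma^2(1-R^{-2})$ for $x\ne y$. If $\gamma\ge C_0R^4\log n$, then $\eta<\sigma^2/(2R^2)$, and by~\eqref{eq:hoeff} step 1 is a.s.\ correct for all pairs.

Otherwise consider the model on $m=\Theta(n/\log n)$ vertices. It satisfies the hypotheses of Proposition~\ref{prop:proj}, with $\theta':=m\lambda^2\ge cC_0R^2$ and $\xi=m^{-1/200}=o(R^{-2})$. By that proposition and~\eqref{eq:gram}, a.s.
\begin{equation}\label{eq:frob}
\|\Pi-Q\|_F^2=r+\|Q\|_F^2-2\tr(\Pi Q)\le r\,(2/\theta'+C\xi).
\end{equation}
Vertices with equal labels have equal columns in $Q$. By~\eqref{eq:gram} and Lemma~\ref{lem:sep} for $\psi(x)=(\phi_i(x))_{i\le r'}$, a.s.\ any two columns with different labels are at distance at least $d_0:=\sqrt{r/m}/R$.

Call a vertex \emph{bad} if its columns in $\Pi$ and $Q$ are at distance at least $d_0/4$, or if one of these two a.s.\ events fails. The vote on a pair is correct unless one of its vertices is bad. By~\eqref{eq:frob} and exchangeability, a given vertex is bad with probability $p_0\le32R^2/\theta'+o(1)$.

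We need this bound conditionally on the labels of the pair. Let $O$ be an orbit of $\Gamma$ on $\Omega\times\Omega$, and let $Z$ count the vertices $w\ne1$ with $(\tau_1,\tau_w)\in O$. Then $Z$ is binomial with mean at least $(m-1)/k\ge1$, so $\E Z^2\le2(\E Z)^2$. By exchangeability and Cauchy--Schwarz,
\[\Pr[1\text{ is bad}\mid(\tau_1,\tau_2)\in O]=\frac{\E[Z\cdot\1[1\text{ is bad}]]}{\E Z}\le\sqrt{2p_0}.\]
By $\Gamma$-invariance the same bound holds given the values of $\tau_1$ and $\tau_2$. Conditioning also on $\hat A_{12}$ costs a factor of at most $1/\delta$.

Thus, given $\tau_u$, $\tau_w$ and $\hat A_{uw}$, the $h$ votes on the pair $u,w$ are independent, and each is wrong with probability at most $2\sqrt{2p_0}/\delta$. This is at most $1/4$ when $C_0$ is large. The majority is then wrong with probability at most $e^{-h/8}\le n^{-3}$, and a union bound over pairs completes the proof.
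\end{proof}

\section{A bound on signed subgraph densities}\label{sec:ineq}

Let $J$ be a multigraph whose edges are oriented arbitrarily, with a kernel $K_e$ on each edge. For a set $S$ of edges, define
\[t(S):=\E\prod_{e=uw\in S}K_e(x_u,x_w),\]
where the $x_u$ are independent and uniform in $\Omega$. No symmetry is assumed in this section. Put
\[L:=6\log_2k+28.\]

\begin{thm}\label{thm:ineq}
Let $J$ be a loopless $2$-edge-connected multigraph with edge set $E$ and $v\ge2$ vertices, of which $b$ have degree at least $3$. There is a set $E_0\subseteq E$, depending only on $J$, such that $a:=|E\setminus E_0|-v$ satisfies
\[\min\{b/2,\,v-2\}\le a\le v-2\]
and the following holds. Let $0<\lambda\le\sigma$. Suppose that every $K_e$ has operator norm at most $\lambda$, and that its rows and columns have norm at most $\sigma$. Then, for every partition $\mathcal P$ of $E$,
\[\prod_{S\in\mathcal P}|t(S)|\le L^{v-2}\,\lambda^{v-2-a}\,\sigma^{2+2a}\prod_{e\in E_0}\|K_e\|_\infty.\]
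\end{thm}

For example, if all entries are at most $1$ in absolute value, then $|t(E)|\le L^{v-2}\max\{\lambda,\sigma^2\}^{v-1}$.

\subsection{Networks}

The induction needs a more flexible object. In this subsection and the next, $\mu$ is a measure on $\Omega$ that gives every point the same mass, which is at least $1/k$. All norms and operator products refer to $L^2(\mu)$. A kernel is \emph{admissible} if its operator norm and the norms of all its rows and columns are at most $1$.

A \emph{network} is a loopless multigraph with the following data.
\begin{itemize}
\item Each vertex $u$ has a finite set of states $\mathcal Z_u$ and a signed measure $\nu_u$ on it. A \emph{port} of $u$ is a map $\pi:\mathcal Z_u\to\Omega$ with $|\nu_u|(\pi^{-1}(x))\le\mu(x)$ for all $x\in\Omega$.
\item Each edge $e=uw$ has a kernel $K_e$ and ports $\pi_{e,u}$, $\pi_{e,w}$ of its two ends.
\item There are two \emph{terminal} vertices $s,t$, possibly equal, with ports $\pi_{\rm in}$ of $s$ and $\pi_{\rm out}$ of $t$.
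\end{itemize}
The network defines an operator $\Lambda$ on $L^2(\mu)$ by
\[\langle\phi,\Lambda\psi\rangle:=\sum_{z\in\prod_u\mathcal Z_u}\phi(\pi_{\rm in}z_s)\,\psi(\pi_{\rm out}z_t)\prod_u\nu_u(z_u)\prod_{e=uw}K_e(\pi_{e,u}z_u,\pi_{e,w}z_w).\]
We use two simple facts repeatedly. A network with one vertex has $\|\Lambda\|\le1$, by Cauchy--Schwarz. Also, multiplying $\nu_u$ by a function with values in $[-1,1]$ preserves all ports of $u$.

To \emph{merge} a vertex set $U$ is to replace it by one vertex with state set $\prod_{u\in U}\mathcal Z_u$. The measure $\nu_U$ of this vertex is the product of the $\nu_u$, $u\in U$, and of the kernels on the edges inside $U$. These edges are deleted. Merging does not change the sum that defines $\Lambda$.

\begin{lemma}\label{lem:merge}
Suppose the edges inside $U$ include two edge-disjoint spanning trees $T_1,T_2$ of $U$ with admissible kernels, and all other edges inside $U$ have $\|K_e\|_\infty\le1$. Then every port of every vertex of $U$ is a port of the merged vertex.
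\end{lemma}

\begin{proof}
Let $\pi$ be a port of $u\in U$, and let $x\in\Omega$. Bound the other edges by $1$ and apply Cauchy--Schwarz:
\[\sum_{z:\,\pi z_u=x}|\nu_U(z)|\le\prod_{i=1}^2\Big(\sum_{z:\,\pi z_u=x}\ \prod_{w\in U}|\nu_w(z_w)|\prod_{e\in T_i}K_e^2\Big)^{1/2},\]
where $K_e^2$ here means the square of the relevant entry. Root $T_i$ at $u$ and sum over the states of its leaves, one at a time. Each such sum is at most the squared norm of a row or column, so it is at most $1$. What remains is $|\nu_u|(\pi^{-1}(x))\le\mu(x)$.
\end{proof}

Call a multigraph \emph{sparse} if every nonempty vertex set $U$ spans at most $2|U|-2$ edges. By a theorem of Nash-Williams~\cite{NW}, a sparse multigraph is a union of two forests. So a sparse multigraph with $v$ vertices and exactly $2v-2$ edges consists of two edge-disjoint spanning trees.

\subsection{Sparse networks}

We use Grothendieck's inequality in its dual form~\cite{Pisier}. If $K(x,y)=\langle\mathbf a_x,\mathbf b_y\rangle$ for vectors of norm at most $1$, then $K(x,y)=2\E[g(x)h(y)]$ for some jointly random functions $g,h:\Omega\to\{\pm1\}$.

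\begin{lemma}[Removing a vertex of degree three]\label{lem:three}
In a network with admissible kernels, let $u$ be a nonterminal vertex of degree $3$ with three distinct neighbors. Then $\Lambda$ is a linear combination of operators of networks with admissible kernels, with coefficients of total absolute value at most $L$. The graph of each of these networks is obtained by deleting $u$ and joining two of its neighbors by a new edge.
\end{lemma}

\begin{proof}
For an admissible kernel $K$ and $j\ge0$, let $K^{(j)}$ be the part of its singular value decomposition with singular values in $(2^{-j-1},2^{-j}]$. Rows of any sum of these parts are orthogonal projections of rows of $K$, so they have norm at most $1$. Since points have mass at least $1/k$, a row norm is also at most $\sqrt k$ times the operator norm. The same holds for columns. Hence the rows and columns of $K^{(j)}$ have squared norm at most $\rho_j:=\min\{1,k4^{-j}\}$.

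Write $K^{(j)}(x,y)=\sum_is_ip_i(x)q_i(y)$ with $(p_i)$ and $(q_i)$ orthonormal. The vector $(\sqrt{s_i}\,p_i(x))_i$ has squared norm at most $2^{j+1}\sum_is_i^2p_i(x)^2\le2^{j+1}\rho_j$, and likewise for $(\sqrt{s_i}\,q_i(y))_i$. Grothendieck's inequality gives
\begin{equation}\label{eq:groth}
K^{(j)}(x,y)=4\rho_j2^j\E[g(x)h(y)].
\end{equation}

Let $K_1,K_2,K_3$ be the kernels at $u$, oriented so that their second argument belongs to $u$. Expand their product as a sum of terms $K_1^{(j_1)}K_2^{(j_2)}K_3^{(j_3)}$. Group the terms by the value $j=\min\{j_1,j_2,j_3\}$ and by the first position at which it is attained. Up to renumbering the edges, each group replaces the three kernels by $K_1',K_2',K_3^{(j)}$. Here $K_1'$ and $K_2'$ have operator norm at most $2^{-j}$ and rows of norm at most $1$.

Apply~\eqref{eq:groth} to $K_3^{(j)}$ and fix $g$ and $h$. Absorb $g$ into the measure of the third neighbor and $h$ into $\nu_u$. This removes the third edge. The vertex $u$, with its two remaining ports, is a one-vertex network with an operator $\Lambda_u$ of norm at most $1$. Summing over its states leaves $4\rho_j$ times an edge between the first two neighbors, with kernel
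\[2^jK_1'\Lambda_u(K_2')\trans.\]
Its operator norm is at most $2^{-j}$. Its rows and columns have norm at most $2^j\cdot1\cdot2^{-j}=1$. So it is admissible. The coefficients sum to at most $3\sum_j4\rho_j\le12(\frac12\log_2k+\frac73)=L$.
\end{proof}

Write $J+st$ for $J$ with an extra edge joining the terminals, or for $J$ itself if $s=t$. A single vertex counts as $2$-edge-connected. Write $x_+:=\max\{x,0\}$.

\begin{lemma}\label{lem:sparse}
Consider a network with admissible kernels on a sparse multigraph $J$ with $v$ vertices. If $J+st$ is $2$-edge-connected, then $\|\Lambda\|\le L^{(v-2)_+}$.
\end{lemma}

\begin{proof}
We use induction on $v$. The case $v=1$ was noted above. For $v\ge2$, apply the first of the following cases that holds.

\emph{Case 1: some set $U$ with $|U|\ge2$ spans exactly $2|U|-2$ edges.} These edges form two spanning trees of $U$, so we may merge $U$ by Lemma~\ref{lem:merge}. Merging removes $|U|-1$ vertices and $2(|U|-1)$ edges from every set that contains $U$, so the graph stays sparse. Contraction preserves $2$-edge-connectivity, and induction applies.

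In the remaining cases, every $U$ with $|U|\ge2$ spans at most $2|U|-3$ edges. So $J$ is simple, and adding one edge that is not a loop to any induced subgraph of $J$ gives a sparse multigraph.

\emph{Case 2: $J$ has a bridge $e$.} It must separate $s$ from $t$. View each side as a network whose terminals are its old terminal and its end of $e$. A vertex set in one side that avoids the end of $e$ has the same cut size there, counting the edge between the terminals, as it has in $J+st$. So both sides satisfy the hypotheses. Now $\Lambda=\Lambda_1K_e\Lambda_2$, and induction applies.

\emph{Case 3: some nonempty set $U$ without terminals is left by exactly two edges $e,e'$.} Here $J$ itself is $2$-edge-connected. Hence each side of this cut is $2$-edge-connected once its ends of $e$ and $e'$ are joined. View $U$ as a network with these ends as terminals. By induction its operator satisfies $\|\Lambda_U\|\le L^{(|U|-2)_+}$.

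The kernel $K:=K_e\Lambda_UK_{e'}/L^{(|U|-2)_+}$ is admissible. Also $\|K\|_\infty\le1$, because each entry pairs a row of $K_e$ with a column of $K_{e'}$ through an operator of norm at most $1$. Delete $U$. If the outer ends of $e$ and $e'$ differ, join them by an edge with kernel $K$. If they coincide, absorb $K$ into the measure of that vertex. Induction applies to the resulting network, and $(|U|-2)_++(v-|U|-2)_+\le v-2$.

\emph{Case 4: none of the above.} Every cut of $J+st$ now has at least three edges. For cuts that separate $s$ from $t$ this is because $J$ has no bridge, and for the others it is because Case 3 fails.

The degrees in $J$ sum to at most $4v-6$, and terminals have degree at least $2$. If all other vertices had degree at least $4$, the sum would be at least $4v-4$. So some nonterminal vertex $u$ has degree exactly $3$. Its neighbors are distinct, so $v\ge4$. Apply Lemma~\ref{lem:three}. Each resulting graph $J'$ is sparse. Moreover, $J'+st$ arises from the $3$-edge-connected graph $J+st$ by deleting one edge and suppressing a vertex of degree two, so it is $2$-edge-connected. By induction, $\|\Lambda\|\le L\cdot L^{v-3}$.
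\end{proof}

\subsection{Proof of the inequality}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
We define $E_0$ by a sequence of contractions. As long as some set $U$ of at least two vertices spans at least $2|U|-2$ edges, take an inclusion-minimal such set. Keep $2|U|-2$ of its edges, put the others in $E_0$, and contract $U$. By minimality the kept edges form a sparse multigraph, so they are two spanning trees of $U$. The process ends with a sparse $2$-edge-connected multigraph.

The final vertices correspond to a partition of the original vertex set. Each part $U$ spans exactly $2|U|-2$ edges outside $E_0$. If there is one part, then $a=v-2$. Otherwise sparsity of the final graph gives $a\le v-2$. In that case let $d(U)\ge2$ be the number of edges leaving $U$. Then
\[a=\sum_U\big(|U|-2+d(U)/2\big).\]
A part with $|U|\ge2$ contributes at least $|U|/2$. A single vertex contributes at least $0$, and at least $1/2$ if its degree is at least $3$. Hence $a\ge b/2$.

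Now let $\mu$ be the uniform measure on $\Omega$ of total mass $\sigma^2/\lambda^2\ge1$. For $e\notin E_0$, the kernel $(\lambda/\sigma^2)K_e$ is admissible with respect to $\mu$. For $e\in E_0$, use $K_e/\|K_e\|_\infty$; we may assume $K_e\ne0$. Give each vertex the state set $\Omega^{\mathcal P}$ with the uniform measure of total mass $\sigma^2/\lambda^2$. Every coordinate map is a port. Let the edges in a block $S\in\mathcal P$ use coordinate $S$ at both ends. Choose any vertex as $s=t$, with any coordinate as its two terminal ports. Different blocks use independent coordinates, so
\[\langle1,\Lambda1\rangle=\Big(\frac{\sigma^2}{\lambda^2}\Big)^{v}\Big(\frac{\lambda}{\sigma^2}\Big)^{v+a}\,\frac{\prod_{S\in\mathcal P}t(S)}{\prod_{e\in E_0}\|K_e\|_\infty}.\]
Carry out the contractions using Lemma~\ref{lem:merge}, and apply Lemma~\ref{lem:sparse} to the result. This gives $|\langle1,\Lambda1\rangle|\le L^{v-2}\sigma^2/\lambda^2$, which rearranges to the stated bound.
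\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

We prove the following statement, which allows any $k$.

\begin{thm}\label{thm:lower}
Fix $\delta,\epsilon>0$. There is a constant $C$ with the following property. Consider a dense homogeneous block model with $n\ge C$ and $\theta\le1-\epsilon$. Let $D\ge1$, and suppose that
\[\gamma\le(DL)^{-C\sqrt D}\qquad\text{or}\qquad\max\{\gamma,\omega^2\}\le(DL)^{-C}.\]
Then $\corr(F,f)\le C\sigma$ for every target $f$ and every polynomial $F$ of degree at most $D$.
\end{thm}

When $k\le n$ we have $L=O(\log n)$, so this implies both claims of Theorem~\ref{thm:main}(c).

\subsection{Notation}

Averaging $f$ over $\Gamma$ does not change $\E[Ff(\tau_1,\tau_2)]$ and does not increase $\E f^2$. So we assume that $f$ is $\Gamma$-invariant and that $\E f^2=1$.
\begin{itemize}
\item For a pair $e=uw$, let $X_e:=W(\tau_u,\tau_w)=\E[Y_e\mid\tau]$, and let $V_e$ be the variance of $Y_e$ given $\tau$.
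\item $\alpha$ denotes a set of pairs, viewed as a simple graph without isolated vertices. We write $X^\alpha:=\prod_{e\in\alpha}X_e$, and similarly for other variables.
\item $\alpha^+$ is the multigraph obtained by adding to $\alpha$ an edge $e_*$ between $1$ and $2$. We put $X_{e_*}:=f(\tau_1,\tau_2)$.
\item $\kappa_\alpha$ is the joint cumulant of the variables $X_e$, $e\in\alpha^+$. With $\mathcal P$ ranging over the partitions of the edges of $\alpha^+$,
\begin{equation}\label{eq:cum}
\kappa_\alpha=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{S\in\mathcal P}\E X^S.
\end{equation}
\end{itemize}

\subsection{Technical lemmas}

The first lemma is a version of the cumulant bound of~\cite{SW22}, proved with a dual certificate as in~\cite{SW25}. It keeps the true edge variances, which is necessary for the sharp constant.

\begin{lemma}\label{lem:dual}
If $F$ has degree at most $D$, then
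\[\corr(F,f)^2\le\sum_{|\alpha|\le D}\kappa_\alpha^2\,\E\prod_{e\in\alpha}V_e^{-1}.\]
\end{lemma}

\begin{proof}
Let $Z_e:=(Y_e-X_e)/V_e$ and $\Phi:=\sum_{|\alpha|\le D}\kappa_\alpha Z^\alpha$. Given $\tau$, the edges are independent, $Z_e$ has mean $0$, and $Y_eZ_e$ has mean $1$. For a set $\alpha'$ of at most $D$ pairs, the moment--cumulant relation therefore gives
\[\E[\Phi Y^{\alpha'}]=\sum_{\alpha\subseteq\alpha'}\kappa_\alpha\E X^{\alpha'\setminus\alpha}=\E[X_{e_*}X^{\alpha'}]=\E[X_{e_*}Y^{\alpha'}].\]
Each $Y_e$ takes two values, so these monomials span the polynomials of degree at most $D$. Hence $\E[FX_{e_*}]=\E[F\Phi]$, and $\corr(F,f)^2\le\E\Phi^2$. Finally, the $Z^\alpha$ are orthogonal and $\E[Z_e^2\mid\tau]=V_e^{-1}$.
\end{proof}

\begin{lemma}\label{lem:support}
If $\kappa_\alpha\ne0$, then $\alpha$ is nonempty, and the edges of $\alpha^+$ cannot be split into two nonempty sets that share at most one vertex. In particular, $\alpha^+$ is $2$-edge-connected, and $\alpha$ is connected and contains $1$ and $2$.
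\end{lemma}

\begin{proof}
We have $\kappa_\emptyset=\E f=0$. Suppose there is such a split, and that the two sets share no vertex other than $u$. Given $\tau_u$, the two families of variables $X_e$ are independent. The conditional law of each family does not depend on $\tau_u$, because $\Gamma$ is transitive and preserves $W$ and $f$. So the two families are independent, and their joint cumulant vanishes. A disconnected graph has such a split, and so does a graph with a bridge and at least two edges.
\end{proof}

Fix $\alpha$ with $\kappa_\alpha\ne0$. Let $v$ be its number of vertices and $g:=|\alpha|-v+1\ge0$ its number of independent cycles. Call $1$, $2$ and all vertices of degree at least $3$ \emph{branch vertices}, and let $v_0$ be their number. The graph $\alpha$ decomposes into $m=v_0+g-1$ paths between branch vertices, of lengths $\ell_1,\ldots,\ell_m$. Replacing each path by an edge gives the \emph{skeleton} of $\alpha$. By Lemma~\ref{lem:support} it has no loops. Counting degrees gives $2m\ge3(v_0-2)+2$, so
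\begin{equation}\label{eq:skeleton}
v_0\le2g+2,\qquad m\le3g+1.
\end{equation}

\begin{lemma}\label{lem:cumbound}
If $\theta\le1$, there is an integer $x$ with $\max\{v_0-2,\ 2g-v_0(v_0-1)\}\le x\le2g$ such that
\[n^{v-2}\kappa_\alpha^2\le(m+1)^{2m+2}L^{2v_0-4}\,\sigma^2\,\gamma^{x/2}\omega^{2g-x}\prod_{j=1}^m\theta^{(\ell_j-2)_+}.\]
\end{lemma}

\begin{proof}
The rows of $W$ have mean zero. So a term of~\eqref{eq:cum} vanishes unless each of the $m$ paths lies within one block. The coefficients of the remaining terms have total absolute value at most $(m+1)^{m+1}$, which bounds the number of ordered partitions of $m+1$ objects. Fix one such partition $\mathcal P$, and let $S_*$ be the block that contains $e_*$. We may assume $S_*\ne\{e_*\}$, since $\E f=0$.

Let $J$ consist of two copies of the skeleton, glued at $1$ and $2$. It has $2v_0-2$ vertices and $2m$ edges. It is $2$-edge-connected, because each copy can play the role of $e_*$ for the other. At least $2v_0-4$ of its vertices have degree at least $3$. Put the kernel $W^{\ell_j}$ on both copies of path $j$. By Cauchy--Schwarz,
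\[(\E X^{S_*})^2\le\E\Big[\E[X^{S_*\setminus\{e_*\}}\mid\tau_1,\tau_2]^2\Big].\]
The right side is the density in $J$ of the union of the two copies of $S_*\setminus\{e_*\}$. For any other block $S$, $(\E X^S)^2$ is the product of the densities of its two copies. Thus $\prod_{S\in\mathcal P}(\E X^S)^2$ is at most a product of densities over a partition of the edges of $J$.

The kernel $W^\ell/\lambda^{\ell-1}$ has operator norm $\lambda$ and rows of norm at most $\sigma$. Its entries are bounded by $\omega$ if $\ell=1$, and by $\sigma^2/\lambda$ if $\ell\ge2$. Apply Theorem~\ref{thm:ineq} to these rescaled kernels. It provides $E_0$ and $a$ with $v_0-2\le a\le2v_0-4$ and $a+|E_0|=2g$. Since $v-2=v_0-2+\sum_j(\ell_j-1)$, we get
\[n^{v-2}\prod_{S\in\mathcal P}(\E X^S)^2\le L^{2v_0-4}\,\sigma^2\,\theta^{(2v_0-4-a)/2}\,\gamma^{a/2}\prod_{e\in E(J)}c_e,\]
where, for an edge $e$ that stands for a path of length $\ell$,
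\[c_e=\begin{cases}\theta^{(\ell-1)/2}&\text{if }e\notin E_0,\\ \theta^{(\ell-2)/2}\gamma^{1/2}&\text{if }e\in E_0\text{ and }\ell\ge2,\\ \omega&\text{if }e\in E_0\text{ and }\ell=1.\end{cases}\]
Let $x$ be $a$ plus the number of edges of the second kind. Then there are $2g-x$ edges of the third kind. Since $\alpha$ is simple, at most $v_0(v_0-1)$ edges of $J$ stand for paths of length $1$. This gives the bounds on $x$. Discarding surplus powers of $\theta\le1$ gives the inequality.
\end{proof}

\subsection{Main proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We bound the sum in Lemma~\ref{lem:dual}, starting with the variances. For $e=uw$,
\[V_e^{-1}=\frac{q(1-q)}{M(\tau_u,\tau_w)(1-M(\tau_u,\tau_w))}.\]
Expand this to second order around $M=q$. The linear term has mean zero in each row, so $\E[V_e^{-1}\mid\tau_u]\le h$, where $h:=1+C\sigma^2$. Either hypothesis gives $\gamma\le1$, and so $\sigma^2\le n^{-1/2}$. Hence $h\le2$ and $h\theta\le1-\epsilon/2$.

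Choose a spanning tree of $\alpha$. Bound the $g$ factors outside the tree by a constant, and integrate out the leaves one at a time. This gives
\[\E\prod_{e\in\alpha}V_e^{-1}\le C^gh^{v-1}\le C^g4^m\prod_{j=1}^mh^{(\ell_j-2)_+}.\]

Next we count the graphs $\alpha$ with a given $g\le D$. By~\eqref{eq:skeleton}, there are at most $(2g+2)^{6g+3}$ choices for $v_0$ and for a skeleton on $\{1,\ldots,v_0\}$ with ordered edges. Once the lengths are chosen, there are at most $n^{v-2}$ ways to name the vertices other than $1$ and $2$. This is the factor on the left of Lemma~\ref{lem:cumbound}. Each length contributes
\[\sum_{\ell\ge1}(h\theta)^{(\ell-2)_+}\le1+2/\epsilon.\]

If $x=0$ in Lemma~\ref{lem:cumbound}, then $v_0=2$ and $g\le1$. No power of $L$ appears for these graphs, and $\omega=O(1)$, so together they contribute $O(\sigma^2)$.

If $x\ge1$, then $g\ge1$, and we claim that $x\ge\sqrt g/3$. If $v_0\ge\sqrt g$, then $x\ge\max\{1,\sqrt g-2\}\ge\sqrt g/3$. If $v_0<\sqrt g$, then $x\ge2g-v_0^2\ge g$. So, for some constant $C_1$, the graphs with $x\ge1$ and a given $g$ contribute at most
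\[\sigma^2\,(DL)^{C_1g}\,\min\big\{\gamma^{\sqrt g/6},\ \max\{\gamma,\omega^2\}^g\big\}.\]
Here we used $g\le D$, $DL\ge2$ and $\omega=O(1)$. Since $\sqrt{Dg}\ge g$, either hypothesis makes this at most $\sigma^22^{-g}$ once $C\ge6(C_1+1)$. Summing over $g$ gives $\corr(F,f)^2=O(\sigma^2)$.
\end{proof}

\appendix

\section{Comparison with previous results}\label{app}

The table lists low-degree lower bounds for recovery in block models and related graph models. The earlier results also cover sparser graphs, which ours do not, and~\cite{SW25} does not require homogeneity.

\begin{center}
\small
\begin{tabular}{|l|l|l|l|}
\hline
Paper & Connectivity & Clusters & Precision\\
\hline
Mao, Wein \& Zhang~\cite{MWZ} & planted dense cycle & continuum & exponent\\
Luo \& Gao~\cite{LG} & planted partition & growing & polylog factors\\
Sohn \& Wein~\cite{SW25} & general & fixed & sharp\\
Chin et al.~\cite{CMSW} & planted partition & $k\le n^{1/2-\epsilon}$ & sharp\\
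Carpentier et al.~\cite{CGV} & planted partition & $k\ge\sqrt n$ & exponent\\
\hline
This paper & any dense homogeneous & $k\le n$ & sharp in $\theta$, exponent in $\gamma$\\
\hline
\end{tabular}
\end{center}

For dense planted partitions with $k\le n^{1/2-\epsilon}$, we have $\gamma=\theta^2(k-1)^2/n$ and $\sigma^2=\theta(k-1)/n$. So Theorem~\ref{thm:main}(c) recovers the bound $O(\sqrt{k/n})$ of~\cite{CMSW} in that case. For planted partitions with constant edge probabilities, Theorem~\ref{thm:exact} needs clusters of size $\Omega(\sqrt{n\log n})$, so the algorithm of~\cite{CFR} remains better there by a factor $\sqrt{\log n}$.

\end{document}
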